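# The Size of Reactive Coordination Patterns: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many messages does it take to perform partially ordered actions as early as possible? We study this question for deterministic protocols in reliable networks with a global clock and upper bounds on transmission times. Ben-Zvi and Moses showed that such a task requires a causal structure, called a *centibroom*, for each of its $\Pi$ maximal chains. We determine how far these structures can share their messages.

For every behavior of the environment, a protocol tuned to that behavior, and correct in all others, responds at the optimal times using $\sqrt{\Pi}$ messages, up to factors polynomial in the size of the task and the number of agents. A matching worst-case lower bound holds for *every* task whose triggers and simultaneous clusters belong to disjoint sets of agents, provided that the network has at least twice as many agents as the task. It persists under any prescribed slowdown factor. For one trigger, $m$ responses and $n\ge 12$ agents, the worst case is $\Theta(n\,3^{m/6})$ messages. Finally, polynomially many messages always suffice with three agents, while four agents may need exponentially many. The exponential lower bounds use exponentially large transmission bounds, which is unavoidable.

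## Categories and Subject Descriptors

[**Theory of computation**]: Distributed algorithms; [**Artificial intelligence**]: Reasoning about knowledge, multi-agent coordination

## 1. INTRODUCTION

An agent that must act after others needs evidence that they have acted. In asynchronous systems this evidence is a message chain [6]. When transmission times are bounded, part of it can come from the passage of time, and the role of the chain passes to the *centipede* of Ben-Zvi and Moses [5]. In [4] the same authors treat *General Ordered Response* (GOR), in which clusters of simultaneous responses must follow external triggers in a given partial order. They prove that a cluster can be performed only when there is a *centibroom* for every path that leads to it from a trigger.

The motivating question of [4] is how to coordinate with as little communication as possible. Its characterization gives the shape of the required communication, but leaves its size open. Each centibroom is small, yet a partial order may have exponentially many paths.

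EXAMPLE 1. *After a blackout, a power grid is restarted in 41 phases. The middle phase is a single operation, and every other phase consists of three operations that may be performed in any order. Two crews of three agents take the phases in turn.*

*If every operation waits for confirmations from the preceding phase, fewer than 400 messages are sent. But centipedes may allow the restart to finish long before the confirmations would arrive. The task has $3^{40}>10^{19}$ maximal chains, and each needs a centipede. Can a few well-chosen messages always serve all of them?*

They cannot. With six more agents in the network, finishing early may take $3^{20}$ messages, which is over three billion. The drop from $3^{40}$ to $3^{20}$ reflects a general law.

To state it, fix a *scenario*, that is, a choice of trigger times and message delays. Its *cost* is the least number of messages sent in this scenario by a protocol that is always correct and that, in this scenario, responds as early as any correct protocol can. The protocol may be designed for the scenario, and its messages may be arbitrarily long. The cost turns out to be exactly the size of the smallest communication pattern containing the required centibrooms. A lower bound on it applies in particular to protocols that are optimal in all scenarios.

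Let $V$ be the set of triggers and clusters of a task, $\Pi$ its number of maximal chains, and $n$ the number of agents in the network. We prove the following.

- The cost is always at most $n|V|^2\sqrt{\Pi}$ (Theorem 2).
- Suppose that the task involves $a\le n/2$ agents and is *plain*. This includes all tasks whose triggers and clusters have pairwise disjoint sets of agents, as well as Example 1. Then some network and scenario have cost at least $(n-2a+1)\sqrt{\Pi}/|V|$. For any given $\rho$, they can be chosen so that the bound also holds for protocols that take $\rho$ times longer than necessary (Theorem 3).
- For one trigger, $m$ responses and $n\ge12$ agents, the largest possible cost is $\Theta(n\,3^{m/6})$ (Corollary 2).
- For $n\le3$ the cost is $O(|V|^3)$. For $n=4$ it can be exponential, even for a partial order of width two with no simultaneous responses (Theorems 4 and 5).

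As a by-product we obtain a tight bound for attaining mutual knowledge of finite depth by a deadline (Corollary 3). Our exponential examples have exponentially large transmission bounds. They must: if all bounds are at most $b$, every response to a single trigger can be performed within $nb$ steps of it, and only $n^3b$ messages can be sent in that time.

The closest earlier work is [3, 4], together with Gonczarowski's extension to timing constraints [9]. These works characterize optimal response times using full-information protocols. Taking one centibroom per path bounds the cost by $\Pi$ times a polynomial. We know of no better earlier upper bound, and of no earlier superpolynomial lower bound.

Communicating by silence goes back to Lamport [13]. Goren and Moses [10], and Nataf, Goren and Moses [15], use it to save messages in a distinguished run, the latter for linearly ordered responses under crash failures. We borrow this idea in Section 3. Our problem is also related to finding sparse subgraphs of temporal graphs that preserve reachability [1, 12]. There, quadratically many edges always suffice, whereas here a route must pass through a prescribed sequence of sets. Our upper bound combines the standard earliest-arrival trees of that area with meeting in the middle [11]. Our lower bound uses the path numbering of Ball and Larus [2].

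Section 2 reviews the model and the results we need from [4]. Section 3 identifies cost with pattern size. Sections 4 and 5 prove the upper and lower bounds, Section 6 separates three agents from four, and Section 7 concludes.

## 2. BACKGROUND

## 2.1 Networks and scenarios

We work in the model of [4], with a global clock. There are $n\ge2$ agents, joined by a strongly connected directed network. Each channel $(i,j)$ has an integer bound $b_{ij}\ge1$, and $\delta(i,j)$ denotes distance with respect to these bounds. At every time $t\in\mathbb N$ an agent receives messages and external inputs, may perform responses, and may send one message on each outgoing channel. Protocols are deterministic, initial states are fixed, and nothing fails.

A *trigger* is an external input belonging to a fixed agent. It occurs at most once, at a time chosen freely by the environment. A *scenario* $\nu$ specifies whether and when each trigger occurs. For every channel $(i,j)$ and time $t$, it also specifies the time in $\{t+1,\dots,t+b_{ij}\}$ at which a message sent at $t$ would arrive. A protocol and a scenario determine a run.

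Knowledge is defined as usual [8]. The formula $K_i\varphi$ holds at time $t$ of a run if $\varphi$ holds at time $t$ in all runs of the protocol in which $i$ then has the same local state. We write $E_G\varphi$ for $\bigwedge_{i\in G}K_i\varphi$, and $C_G\varphi$ for the conjunction of $E_G^k\varphi$ over all $k\ge1$. The proposition $\mathsf{occ}(e)$ says that $e$ has occurred.

## 2.2 Patterns and syncausality

A *node* is an agent-time pair $\langle i,t\rangle$. A *link* of $\nu$ leads from $\langle i,t\rangle$ to the node $\langle j,t'\rangle$ at which a message sent on $(i,j)$ at time $t$ would arrive.

DEFINITION 1 (PATTERN). *A **pattern** is a set $H$ of links of $\nu$. A **walk** in $H$ is a sequence of consecutive steps, each of which is a link of $H$, a waiting step $\langle i,t\rangle\to\langle i,t+1\rangle$, or a bound step $\langle i,t\rangle\to\langle j,t+b_{ij}\rangle$. We write $\theta\leadsto_H\theta'$ if a possibly empty walk in $H$ leads from $\theta$ to $\theta'$.*

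We also write $\nu$ for the pattern of all links. Walks in $\nu$ need no bound steps, since a bound step can be replaced by a link followed by waiting.

Let $H_r$ be the set of links on which messages are sent in a run $r$. Then $\leadsto_{H_r}$ is the *syncausality* relation of [4]. That relation is generated by waiting, by messages, and by *null messages*, which are the bound steps along which nothing was sent. The remaining bound steps are implied by messages and waiting. The *bound guarantee* $\langle i,t\rangle\dashrightarrow\langle j,t'\rangle$ means that $t+\delta(i,j)\le t'$. It implies $\leadsto_H$ for every $H$.

## 2.3 Tasks and centibrooms

A GOR *task* $\Gamma$ is a finite preorder $\preceq$ on triggers and responses, in which nothing else precedes a trigger. Each response is an action of a specified agent. A protocol *solves* $\Gamma$ if in every run a response is performed exactly when all triggers below it occur, and responses $\alpha\preceq\alpha'$ that are both performed have times $t\le t'$. We assume that the task is nonempty, that every response has a trigger below it, and that every trigger has a response above it.

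An equivalence class of responses is a *cluster*. Its members must be performed simultaneously. Let $V$ be the partially ordered set of triggers and clusters, and let $I(v)$ be the set of agents of $v\in V$. *Edges* and *paths* always refer to the Hasse diagram of $V$, directed upwards. A path is *complete* if it leads from a trigger to a maximal vertex. The complete paths are the maximal chains, and $\Pi$ is their number.

DEFINITION 2 (CENTIBROOM [4]). *A **centibroom** in $H$ for $(e,I^1,\dots,I^k)$ with deadline $t$ is a sequence $\theta_0\leadsto_H\theta_1\leadsto_H\cdots\leadsto_H\theta_k$ such that the trigger $e$ occurs at $\theta_0$, and $\theta_h\dashrightarrow\langle i,t\rangle$ for all $1\le h\le k$ and $i\in I^h$.*

When all the $I^h$ are singletons we speak of a *centipede*. We say that $H$ *supports* the path $(e,v_1,\dots,v_k)$ *by time $t$* if it has a centibroom for $(e,I(v_1),\dots,I(v_k))$ with deadline $t$. Support is preserved by enlarging $H$, increasing $t$, or passing to a prefix of the path.

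THEOREM 1 ([4, Theorems 5 and 6]). *Let $r$ be a run of a protocol $P$.*

a) *If $C_{I^k}\cdots C_{I^1}\mathsf{occ}(e)$ holds at time $t$ in $r$, then $H_r$ has a centibroom for $(e,I^1,\dots,I^k)$ with deadline $t$.*

b) *If $P$ solves $\Gamma$ and performs the cluster $\alpha$ at time $t$ in $r$, then $H_r$ supports every path from a trigger to $\alpha$ by time $t$.*

Since $C_{\{i\}}$ is equivalent to $K_i$, part (a) also covers nested knowledge.

## 3. RELATING PATTERNS & PROTOCOLS

Let $t_\alpha(H)$ be the least time by which $H$ supports all paths from triggers to the cluster $\alpha$, or $\infty$ if there is none. By Theorem 1, no solution performs $\alpha$ before $t_\alpha(\nu)$ in the scenario $\nu$. The sufficiency of centibrooms for full-information protocols is stated in [4]. We need a version that sends only a prescribed set of messages.

LEMMA 1 (REALIZATION). *For every task $\Gamma$, scenario $\nu$ and pattern $H$, there is a protocol solving $\Gamma$ that, in $\nu$, sends messages exactly on the links of $H$ and performs each cluster $\alpha$ at time $t_\alpha(H)$. In every run of this protocol, a centipede for $(e,\{i_1\},\dots,\{i_k\})$ with deadline $t$ implies $K_{i_k}\cdots K_{i_1}\mathsf{occ}(e)$ at time $t$.*

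PROOF. The *view* of a node consists of its agent, its time, and the timed history of everything the agent has received. Let $\hat r$ be the execution in $\nu$ in which exactly the links of $H$ are used, each message carrying its sender's view. The sending rule is as follows. An agent whose current view is the same as in $\hat r$ sends what it sends in $\hat r$. Otherwise, it sends its view on all outgoing channels. By induction on time, the run in $\nu$ is $\hat r$.

We claim that the view of a node $\langle j,t\rangle$ determines its syncausal past, including the views of the nodes in that past and the syncausality relation among them. The view determines that of $\langle j,t-1\rangle$, and those of the senders of the messages just received. It also shows whether $\langle i,t-b_{ij}\rangle$ sent a message to $j$, since that message would have arrived. If none was sent, that node had the same view as in $\hat r$. Thus all immediate predecessors and their views are determined, and the claim follows by induction on $t$.

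In a run $r$, let the agents of $I(\alpha)$ perform $\alpha$ at time $t_\alpha(H_r)$. A centibroom with deadline $t$ for a path to $\alpha$ lies in the past of $\langle i,t\rangle$ for every $i\in I(\alpha)$. By the claim, each of these agents can tell at time $t$ whether $t_\alpha(H_r)\le t$, so the rule can be implemented.

The time $t_\alpha(H_r)$ is finite only if all triggers below $\alpha$ occur. Conversely, if they do, taking every $\theta_h=\theta_0$ gives the required centibrooms for large $t$. If $\alpha\preceq\alpha'$, each path to $\alpha$ extends to a path to $\alpha'$, so $t_\alpha(H_r)\le t_{\alpha'}(H_r)$. Hence the protocol solves $\Gamma$.

Finally, by the claim, a centipede for $(e,\{i_1\},\dots,\{i_k\})$ with deadline $t$ persists in every run in which $\langle i_k,t\rangle$ has the same view. Deleting its last node and using induction on $k$ gives the nested knowledge. □

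So $t_\alpha(\nu)$ is the optimal time for $\alpha$, and one protocol attains it for all clusters.

DEFINITION 3 (COST). *Given a task and a network, $\mathsf{cost}(\nu)$ is the least number of messages sent in $\nu$ by a protocol that solves the task and, in $\nu$, performs every cluster $\alpha$ at time $t_\alpha(\nu)$.*

Theorem 1(b) and Lemma 1 yield
$$\mathsf{cost}(\nu)=\min\{\,|H| : t_\alpha(H)=t_\alpha(\nu)\text{ for all clusters }\alpha\,\}.$$

## 4. SHARING MESSAGES AMONG CENTIBROOMS

Let $\mathsf{in}(v)$ be the number of paths from triggers to $v$, let $\mathsf{out}(v)$ be the number of paths from $v$ to maximal vertices, and let $\#(v,\alpha)$ be the number of paths from $v$ to $\alpha$. Paths with a single vertex are counted.

DEFINITION 4 (WAIST). *The **waist** $\beta$ of a task is the maximum of $\min\{\mathsf{in}(v),\mathsf{out}(v)\}$ over its clusters $v$.*

FACT 1. $\sqrt\Pi/|V|\le\beta\le\sqrt\Pi$.

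PROOF. There are $\mathsf{in}(v)\,\mathsf{out}(v)$ complete paths through $v$, so $\beta^2\le\Pi$. For the other inequality, let $X=\{v:\mathsf{in}(v)\le\beta\}$, which contains all triggers. Charge each complete path to its first edge leaving $X$, or to its last edge if it stays in $X$. An edge $(u,v)$ leaving $X$ has $\mathsf{in}(u)\le\beta$ and $\mathsf{out}(v)\le\beta$, so it is charged at most $\beta^2$ times. An edge $(u,v)$ inside $X$ is charged at most $\mathsf{in}(v)\le\beta$ times. There are at most $|V|^2$ edges. □

For a set $X$ of nodes, let ${\uparrow_H}X$ be the set of nodes reachable from $X$ by walks in $H$, and let ${\downarrow_H}X$ be the set of nodes from which $X$ is reachable. We omit the subscript when $H=\nu$, and call ${\uparrow}X$ the *cone* generated by $X$.

LEMMA 2 (SPANNING). *For every cone $U$ there is a pattern $\mathsf{span}(U)$ of at most $n-1$ links such that ${\uparrow_H}X=U$ whenever ${\uparrow}X=U$ and $H\supseteq\mathsf{span}(U)$. The same holds with $\downarrow$ in place of $\uparrow$, for finite sets $U={\downarrow}X$.*

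PROOF. The empty case is trivial. Otherwise, consider the first node of $U$ on each timeline that $U$ meets. If some link enters this node from a node of $U$, choose one such link. An earliest node of $U$ has none, so at most $n-1$ links are chosen.

A first node with no chosen link cannot be reached from any other node of $U$, and so belongs to $X$. Every other node of $U$ is reached from an earlier node of $U$ by waiting or by a chosen link. Induction on time gives $U\subseteq{\uparrow_H}X$, and the reverse inclusion is immediate. For $\downarrow$, reverse time and use last nodes. □

The idea is now to follow the beginning of each path as early as possible, and its end as late as possible. The links used for the beginning then do not depend on the end, and vice versa.

THEOREM 2 (UPPER BOUND). *Suppose that $\nu$ supports all paths from triggers to $\alpha$ by time $t$. Then so does a pattern of size at most*
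$$(n-1)\sum_{v\preceq\alpha}\min\{\mathsf{in}(v),\#(v,\alpha)\}.\tag{1}$$
*Consequently, for every task, network and scenario,*
$$\mathsf{cost}(\nu)\le(n-1)|V|^2\beta\le n|V|^2\sqrt\Pi .$$

PROOF. For a cluster $v$, let
$$S_v=\{\theta:\theta\dashrightarrow\langle i,t\rangle\text{ for all }i\in I(v)\}.$$
This set is finite. Let $\theta_e$ be the node at which the trigger $e\preceq\alpha$ occurs. For paths $p$ starting at such a trigger, and paths $q$ of clusters ending at $\alpha$, define
$$F_H(e)={\uparrow_H}\{\theta_e\},\qquad F_H(pv)={\uparrow_H}\big(F_H(p)\cap S_v\big),$$
$$B_H(\alpha)={\downarrow_H}S_\alpha,\qquad B_H(vq)={\downarrow_H}\big(S_v\cap B_H(q)\big).$$
By Definition 2, $H$ supports $p$ by time $t$ iff $F_H(p)\neq\emptyset$. It supports a concatenated path $pq$ by time $t$ iff $F_H(p)\cap B_H(q)\ne\emptyset$.

Call $v\preceq\alpha$ *early* if $\mathsf{in}(v)\le\#(v,\alpha)$, and *late* otherwise. Triggers are early. Along a path to $\alpha$, the value $\mathsf{in}(v)$ never decreases and $\#(v,\alpha)$ never increases. The early vertices of the path therefore form a prefix.

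Let $H$ be the union of the patterns $\mathsf{span}(F_\nu(p))$, over all paths $p$ from a trigger to an early vertex, and $\mathsf{span}(B_\nu(q))$, over all paths $q$ from a late vertex to $\alpha$. Its size is at most (1). By Lemma 2 and induction on length, $F_H(p)=F_\nu(p)$ and $B_H(q)=B_\nu(q)$ for all these paths. Every path from a trigger to $\alpha$ has the form $p$ or $pq$ for such $p$ and $q$. Since $\nu$ supports it, so does $H$.

For the last assertion, take the union of these patterns over all $\alpha$ with $t_\alpha(\nu)<\infty$, using $t=t_\alpha(\nu)$. Each term of the sum in (1) is at most $\beta$, because $\#(v,\alpha)\le\mathsf{out}(v)$ and triggers have $\mathsf{in}(v)=1$. □

## 5. A MATCHING LOWER BOUND

A lower bound needs some assumption on who performs the responses: a task confined to one agent requires no messages.

DEFINITION 5 (PLAIN TASK). *A task is **plain** if any two of the sets $I(v)$, called its **groups**, are equal or disjoint, and one of the following holds.*

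**Separate:** *Distinct vertices have distinct groups.*

**Layered:** *The vertices are partitioned into levels $0,\dots,k$, and every complete path has one vertex on each level, in this order. Two distinct vertices with the same group are neither on the same level nor joined by an edge.*

Every partial order of triggers and clusters underlies a separate task. Example 1 is layered.

THEOREM 3 (LOWER BOUND). *Let $\Gamma$ be a plain task whose triggers and responses involve $a$ agents. Let $n\ge2a$, and let $\rho\ge1$ be an integer. There are a complete network on $n$ agents, a scenario $\nu$ and a time $T$ such that*

a) *$\nu$ supports all complete paths by time $2T$, and hence $t_\alpha(\nu)\le2T$ for every cluster $\alpha$; and*

b) *every pattern that supports all complete paths by time $2\rho T$ has at least $(n-2a+1)\beta$ links.*

*In particular, every protocol that solves $\Gamma$ and performs all responses by time $2\rho T$ in $\nu$ sends at least $(n-2a+1)\beta$ messages.*

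We will give the paths weights, and build two tracks through the network. On the positive track weight causes delay, so that only light paths reach the end in time. On the negative track weight saves time, so that only heavy paths do. Every path is served by one of the tracks. But a path exactly at the threshold has no time to spare, and cannot wait for a message that serves another path.

PROOF. **Weights.** Choose a cluster $z$ with $\mathsf{in}(z),\mathsf{out}(z)\ge\beta$. We apply the numbering of [2] on both sides of $z$. For each $u\succeq z$, list its successors as $v_1,v_2,\dots$, and put
$$w(u,v_i)=\mathsf{out}(v_1)+\dots+\mathsf{out}(v_{i-1}).$$
By downward induction, the paths from $u$ to maximal vertices have total weights exactly $0,\dots,\mathsf{out}(u)-1$. Symmetrically, using predecessors and $\mathsf{in}$, weight the edges entering vertices $v\preceq z$ so that the paths from triggers to $z$ have weights $0,\dots,\mathsf{in}(z)-1$. These two sets of edges are disjoint. All other edges get weight $0$.

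For each $y\in\{0,\dots,\beta-1\}$ there is thus a complete path $\pi_y$ through $z$ whose total weight is $\beta-1$, and whose weight up to $z$ is $y$. Let $W$ be the largest weight of a complete path.

**The network.** Choose a *leader* in each group, and add one new agent for each group, its *twin*. A group together with its twin is a *team*. The remaining $\ell\ge n-2a$ agents are *relays*, numbered $1,\dots,\ell$. Put
$$L=2W+\ell+1,\qquad T=L(|V|+1).$$
Channels within a team have bound $T$. All other channels have bound $2\rho T+1$.

**The scenario.** Number the vertices $1,\dots,|V|$ consistently with the partial order, level by level in the layered case. Let $s(v)$ be $L$ times the number of $v$. The *windows* $[s(v)-W,s(v)+W]$ are disjoint and end before $T$.

For an *offset* $x\in[-W,W]$, let $v^+(x)$ be the node of the leader of $I(v)$ at time $s(v)+x$. For a cluster $v$, let $v^-(x)$ be the node of the twin of $I(v)$ at that time. For a trigger $e$, put $e^-(x)=e^+(x)$. Each trigger $e$ occurs at $e^+(0)$.

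For every edge $(u,v)$, the scenario has the *fast links*
$$u^+(x)\to v^+(x+w(u,v)),\qquad u^-(x)\to v^-(x-w(u,v)),$$
each whenever both of its offsets lie in $[-W,W]$. There are two modifications.

- **Cut-off.** If $v$ is maximal, links into $v^+(y)$ are kept only for $y\le\beta-1$, and links into $v^-(y)$ only for $y\le-\beta$.
- **Relaying.** Each remaining link into $z^+(y)$ is replaced by a chain of $\ell+1$ fast links through the relays, reaching relay $j$ at time $s(z)+y-\ell-1+j$.

All other links take exactly their bound, and so coincide with bound steps.

This is a legal scenario. Fast links take at least one step because $L>W+\ell$, and they take fewer than $T$. By plainness, the ends of an edge have different groups, and so do distinct successors of a vertex. Since windows are disjoint, each channel is assigned at most one fast link at each time.

**Proof of (a).** If a complete path has weight at most $\beta-1$, follow its positive links from the trigger without waiting. Otherwise follow its negative links. In either case the offsets stay in $[-W,W]$ and the cut-off is met. For every vertex $v$ of the path, the walk visits the team of $I(v)$ before time $T$. The node visited has a bound guarantee to $\langle i,2T\rangle$ for all $i\in I(v)$.

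**Proof of (b).** Let $H$ support $\pi_y=(v_0,\dots,v_k)$ by time $2\rho T$. Take a walk in $H$ from $\theta_0$ to $\theta_k$ through the nodes of a centibroom. Each $\theta_h$ belongs to the team of $I(v_h)$, since all other agents are at distance greater than $2\rho T$ from that group.

We first remove bound steps. A bound step of this walk stays within a team, and ends at time $T$ or later, when no fast link is left. After its first bound step, the walk therefore remains in one team. Cut it just before that step, and move all later $\theta_h$ to its new last node. We obtain a walk, made of waiting steps and fast links of $H$, that visits the teams of $I(v_0),\dots,I(v_k)$ in order and ends in a team.

Next we show that the walk follows $\pi_y$. Call a fast link between teams, or an entire passage through the relays, a *hop*. Each hop comes from an edge of the task. Let these edges be $(u_1,u_1'),\dots,(u_q,u_q')$, and put $u_0'=v_0$. Between hops the walk waits at one agent. Hence $I(u_i)=I(u'_{i-1})$ and $s(u_i)\ge s(u'_{i-1})$. Consecutive groups along $\pi_y$ differ, so $I(v_0),\dots,I(v_k)$ is a subsequence of $I(u'_0),\dots,I(u'_q)$.

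- In the separate case, $u_i=u'_{i-1}$. The edges form a path containing the maximal chain $\pi_y$, and so they form $\pi_y$.
- In the layered case, $u'_0,\dots,u'_q$ have strictly increasing levels and $q\ge k$. Thus $q=k$, and $u_i,u'_i$ lie on levels $i-1,i$. A vertex is determined by its level and group, so $(u_i,u_i')=(v_{i-1},v_i)$.

The walk cannot change tracks, since at each cluster the two tracks use different agents. Waiting only increases the offset. On the negative track, the last hop would end at an offset of at least $-(\beta-1)$, contrary to the cut-off. So the walk is on the positive track. Its last hop ends at offset $\beta-1$ plus the total time spent waiting until then, including at relays. By the cut-off, this waiting time is zero.

The walk therefore reaches $z^+(y)$ through the $\ell+1$ links of the relay chain for offset $y$. For different $y$ these links end at different nodes. Hence $|H|\ge(\ell+1)\beta\ge(n-2a+1)\beta$. The assertion about protocols follows from Theorem 1(b). □

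Together with Theorem 2 and Fact 1, this gives:

COROLLARY 1 (SQUARE-ROOT LAW). *For every plain task involving $a$ agents and every $n\ge2a$, the largest cost over all $n$-agent networks and scenarios lies between $(n-2a+1)\sqrt\Pi/|V|$ and $n|V|^2\sqrt\Pi$.*

For the hardest tasks of a given size, the polynomial gap disappears.

COROLLARY 2 (EXTREMAL COST). *For $n\ge12$ and $m\ge1$, the largest cost of a task with one trigger and $m$ responses, over all $n$-agent networks and scenarios, is $\Theta(n\,3^{m/6})$. The implied constants are absolute.*

PROOF. Number the vertices $0,1,\dots$ consistently with the order. For $i<j$, the paths from vertex $i$ to vertex $j$, if any, correspond to the maximal chains of the open interval between them. These are the maximal cliques of its comparability graph. A graph with $s$ vertices has at most $3^{s/3}$ maximal cliques [14], so there are at most $3^{(j-i)/3}$ such paths. Summing (1) over all clusters bounds the cost by
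$$(n-1)\sum_{j=1}^{m}\sum_{i=0}^{j}3^{\min\{i,j-i\}/3}=O\Big(n\sum_{j=1}^m3^{j/6}\Big)=O(n\,3^{m/6}).$$

For the lower bound, let $k=\lfloor(m-1)/6\rfloor$. Above the trigger place $k$ levels of three responses, then a single response $z$, then $k$ more levels of three, and finally $m-6k-1$ levels of one. Join consecutive levels completely. Use three agents for the even levels, including the trigger, and three others for the odd levels, with distinct agents within a level. The task is layered, $a\le6$, and $\mathsf{in}(z)=\mathsf{out}(z)=3^k$. Theorem 3 gives cost at least $(n-11)3^k\ge n3^k/12$. □

The same bounds apply to knowledge. When a planner controls the order of communication in a complete network and has no deadline, $(k+1)(n-1)$ one-way calls achieve mutual knowledge of depth $k$ [7]. Deadlines change this.

COROLLARY 3 (MUTUAL KNOWLEDGE). *Fix $g\ge3$. Let $|G|=g$, $n\ge2g+2$ and $k\ge1$. If some protocol attains $E_G^k\mathsf{occ}(e)$ at time $t$ in a scenario, then some protocol does so with $O(n(g-1)^{k/2})$ messages. For some networks, scenarios and times at which it is attainable, $\Omega(n(g-1)^{k/2})$ messages are necessary. In contrast, $n-1$ messages suffice for $C_G\mathsf{occ}(e)$ whenever it is attainable.*

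PROOF. Consider the task with trigger $e$ and a response $(h,i)$ by agent $i$ for all $1\le h\le k$ and $i\in G$. Its edges are $e\to(1,i)$, and $(h,i)\to(h+1,j)$ for $i\ne j$. By Theorem 1(a), $E_G^k\mathsf{occ}(e)$ at time $t$ requires support for all complete paths by time $t$. Conversely, such support gives a centipede for every sequence in $G^k$, by taking prefixes and repeating nodes. By Lemma 1 it suffices for $E_G^k\mathsf{occ}(e)$.

On level $h$ we have $\mathsf{in}=(g-1)^{h-1}$ and $\mathsf{out}=(g-1)^{k-h}$. Summing (1) over the $g$ maximal vertices gives the upper bound. If the agent of $e$ is outside $G$, the task is layered with $a=g+1$ and $\beta=(g-1)^{\lfloor(k-1)/2\rfloor}$. Theorem 3 then gives the lower bound.

Finally, common knowledge requires a centibroom $\theta_0,\theta_1$ for $(e,G)$. It is preserved by $\mathsf{span}({\uparrow}\{\theta_0\})$. Repeating $\theta_1$ gives centipedes for all sequences over $G$, so Lemma 1 applies. □

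## 6. THREE AGENTS VERSUS FOUR

Corollary 2 uses twelve agents. We now find the least number for which the cost can be exponential.

THEOREM 4 (THREE AGENTS). *If $n\le3$, then $\mathsf{cost}(\nu)\le42|V|^3$ for every task, network and scenario.*

PROOF. Fix $\alpha$ with $t=t_\alpha(\nu)<\infty$, and use $S_v$ and $F_H$ from the proof of Theorem 2. It suffices to support all paths from triggers to $\alpha$ with $42|V|^2$ links.

A nonempty cone $U$ has a first node on every timeline. Call the cones generated by nonempty sets of these first nodes the *children* of $U$. There are at most seven, and $U$ is one of them. The set $S_v$ contains, with each node, all earlier nodes on the same timeline. Hence ${\uparrow}(U\cap S_v)$ is empty or a child of $U$.

Call a cone *principal* if one node generates it. We claim that if at most two nodes generate $U$, then there is a cone $U^*$, generated by at most two nodes, such that every child of $U$ is principal, or $U$, or $U^*$. For $n=2$ take $U^*=U$. For $n=3$, one of the three first nodes is reachable from another. Name them $x,y,z$ so that $x\leadsto_\nu y$. Sets containing both $x$ and $z$ generate $U$. Singletons and $\{x,y\}$ generate principal cones. Only $U^*={\uparrow}\{y,z\}$ remains.

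For $v\preceq\alpha$, define a family $\mathcal F_v$ of cones. For a trigger, $\mathcal F_e=\{{\uparrow}\{\theta_e\}\}$. For a cluster $v$, let $\mathcal F_v$ consist of the inclusion-minimal members of
$$\{\,{\uparrow}(U\cap S_v): (u,v)\text{ is an edge and }U\in\mathcal F_u\,\}.$$
Each cone arising here is $F_\nu(p)$ for a prefix $p$ of a path to $\alpha$, and so is nonempty. By the claim and induction, each is generated by at most two nodes.

Principal cones generated on the same timeline are nested. So each family has at most three principal members, and there are at most $3|V|$ in all. Tracing its definition backwards, every member of every family is obtained from one of these by fewer than $|V|$ applications of $U\mapsto U^*$. The families therefore contain at most $3|V|^2$ distinct cones.

Let $H$ be the union of $\mathsf{span}(U')$ over all children $U'$ of these cones. Then $|H|\le2\cdot7\cdot3|V|^2$. We show by induction that $F_H(p)$ contains a member of $\mathcal F_u$ for every path $p$ from a trigger to a vertex $u\preceq\alpha$. For a trigger this is Lemma 2. If $F_H(p)\supseteq U\in\mathcal F_u$ and $(u,v)$ is an edge with $v\preceq\alpha$, then
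$$F_H(pv)\supseteq{\uparrow_H}(U\cap S_v)={\uparrow}(U\cap S_v),$$
which contains a member of $\mathcal F_v$. Thus $F_H(p)\neq\emptyset$ for every path $p$ from a trigger to $\alpha$. □

With a fourth agent, the two tracks of Theorem 3 can share their agents. They circle a ring of three agents out of phase, and use the fourth as a detour.

THEOREM 5 (FOUR AGENTS). *For every $k\ge1$ there is a task with one trigger and $22k$ responses, forming a partial order of width two, that has cost at least $2^k$ in some scenario on a network of four agents.*

PROOF. The agents are the *ring agents* $0,1,2$, taken modulo 3, and an agent $d$. Put
$$N=2^k,\qquad T=6kN+N-1,\qquad c_f=2^{f\bmod k}\quad(f\ge0).$$

**The task.** The trigger belongs to agent $0$. It is followed by stages $f=0,\dots,2k-1$ in series. A stage consists of two parallel chains of four responses, performed by $(d,2,1,0)$ and by $(2,1,0,d)$, followed by one chain performed by $(2,1,0)$. A complete path corresponds to a vector $x\in\{0,1\}^{2k}$, where $x_f=1$ means that it takes the first chain in stage $f$.

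Number the responses of ring agents along a complete path by $j=1,\dots,12k$, and give the trigger the number $0$. Response $j$ belongs to agent $-j\bmod3$. The response of $d$ in stage $f$ lies between numbers $6f$ and $6f+1$ if $x_f=1$, and between $6f+3$ and $6f+4$ if $x_f=0$.

**The network and scenario.** The network is complete. The channels $(0,1)$, $(1,2)$, $(2,0)$ and $(2,d)$ have bound $2T$, and all others have bound $4T$. Say that $i'$ *serves* $i$ if $\delta(i',i)<4T$, in which case $\delta(i',i)\le2T$. A ring agent $i$ is served exactly by $i$ and $i-1$. Agent $d$ is served exactly by $d$ and $2$.

The trigger occurs at $\langle0,0\rangle$. The fast links are those of the following links that end by time $T$:

- the *start link* $\langle0,0\rangle\to\langle2,1\rangle$;
- the *ring links* $\langle i,t\rangle\to\langle i+1,t+N\rangle$;
- the *detour links* $\langle0,t\rangle\to\langle d,t+c_{\lfloor t/(3N)\rfloor}\rangle$ and $\langle d,t\rangle\to\langle1,t+N\rangle$.

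All other links take exactly their bound.

**Walks.** Consider a walk from the trigger made of fast links and waiting. Put $\sigma=1$ if it begins with the start link, and $\sigma=0$ otherwise. Agent $0$ does not serve the first response of any complete path, so for $\sigma=1$ we regard the walk as starting at $\langle2,1\rangle$.

A *hop* is a ring link, or a detour from $0$ through $d$ to $1$. After $h$ hops the walk is at agent $h-\sigma$. This agent serves response $j$ iff
$$2h+\sigma-j\not\equiv2\pmod3.\tag{2}$$
In particular it does so for $h=h_\sigma(j):=\lceil(j-\sigma)/2\rceil$. Note that $h_\sigma(12k)=6k$. The relevant values in stage $f$ are as follows.

| $j$ | $6f$ | $6f+1$ | $6f+3$ | $6f+4$ |
|---|---|---|---|---|
| $h_0(j)$ | $3f$ | $3f+1$ | $3f+2$ | $3f+2$ |
| agent for $\sigma=0$ | 0 | 1 | 2 | 2 |
| $h_1(j)$ | $3f$ | $3f$ | $3f+1$ | $3f+2$ |
| agent for $\sigma=1$ | 2 | 2 | 0 | 1 |

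Suppose that each response $j$ is served after $h_\sigma(j)$ hops. Call stage $f$ *charged* if $x_f=1-\sigma$. By the table, the response of $d$ in an uncharged stage can be served at agent $2$ without moving. In a charged stage it must be served while the walk passes from $0$ to $1$, after $3f+\sigma$ hops. This is possible iff that hop is a detour.

The *lag* of the walk at a ring agent after $h$ hops is the current time minus $hN$. It starts at $\sigma$ and never decreases. If it is below $N$, the detour of a charged stage $f$ begins in $[3fN,(3f+2)N)$, and so adds $c_f$ to the lag, apart from any waiting. The initial lag and the charges $c_f$ add up to
$$\lambda_0=\sum_f c_fx_f\qquad\text{or}\qquad\lambda_1=1+\sum_f c_f(1-x_f),$$
according to the value of $\sigma$. Note that $\lambda_0+\lambda_1=2N-1$.

**All paths are supported by time $3T$.** Given $x$, choose $\sigma$ with $\lambda_\sigma\le N-1$. Make $6k$ hops without waiting, taking detours exactly for the charged stages. The walk ends at time $6kN+\lambda_\sigma\le T$, so all its links exist. It serves all responses of the path in order, and thus provides a centibroom with deadline $3T$.

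**Many links are needed.** Let $H$ support all complete paths by time $3T$. Fix $y\in\{0,\dots,N-1\}$. Choose $x$ with $\sum_{f<k}2^fx_f=y$ and $x_{k+f}=1-x_f$ for $f<k$. Then $\lambda_0=N-1$ and $\lambda_1=N$.

Take a walk in $H$ through a centibroom for $x$ with deadline $3T$, ending at its last node. A bound step in it, say from $i'$ to $i$, has length $2T$ and can be followed only by waiting. Nodes after this step have bound guarantees, by time $3T$, only to agent $i$. Since $i'$ serves $i$, we may cut the walk just before the step. We obtain a walk of waiting steps and fast links of $H$ that serves the responses of $x$ in order.

Let $h(j)$ be the number of hops completed when response $j$ is served, with $h(0)=0$, and put $D(j)=2h(j)+\sigma-j$. Each hop takes at least $N$ steps and ends by time $T$, so there are at most $6k$ hops. Hence
$$D(0)=\sigma,\qquad D(12k)\le\sigma,\qquad D(j+1)\ge D(j)-1.$$
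By (2), $D$ never takes the values $-1$ or $2$. It therefore cannot fall below $0$, and cannot return from a value above $1$. So $D(j)\in\{0,1\}$, that is, $h(j)=h_\sigma(j)$, for all $j$.

The walk thus makes exactly $6k$ hops, and its lag at the end of the last is at most $N-1$. Every charged stage forces a detour, so this lag is at least $\lambda_\sigma$. It follows that $\sigma=0$, and that until then the lag grows only by the charges $c_f$. The first $3k$ hops include exactly the charged detours with $f<k$. So hop number $3k$ ends at $\langle0,3kN+y\rangle$.

Thus $H$ contains a link into each of these $N$ nodes. Since $t_\alpha(\nu)\le3T$ for all $\alpha$, the cost is at least $N=2^k$. □

## 7. CONCLUSIONS

The characterization in [4] assigns a centibroom to every path of a task. We have shown that these centibrooms can always be chosen to overlap, reducing the number of messages to the square root of the number of maximal chains, up to polynomial factors. For plain tasks in networks with enough agents, no further reduction is possible in the worst case. The smallest time-optimal pattern, which is polynomial for linear orders, can be exponential already for width two and four agents.

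Several questions remain. For $4\le n\le11$ the worst-case cost is exponential in $m$, but we do not know the base. Corollary 1 leaves a polynomial gap for individual tasks, and says nothing about the lower bound for tasks that are not plain. Our upper bounds concern protocols tuned to one scenario, and it would be useful to know the cost of being optimal on a natural family of scenarios at once. Finally, we do not know whether randomized protocols with a constant probability of error can avoid the exponential cost.

## 8. REFERENCES

[1] K. Axiotis and D. Fotakis. On the size and the approximability of minimum temporally connected subgraphs. In *ICALP*, 2016.

[2] T. Ball and J. R. Larus. Efficient path profiling. In *MICRO-29*, pages 46–57, 1996.

[3] I. Ben-Zvi. *Causality, Knowledge and Coordination in Distributed Systems*. PhD thesis, Technion, 2011. arXiv:1112.4428.

[4] I. Ben-Zvi and Y. Moses. The shape of reactive coordination tasks. In *TARK XIV*, 2013. arXiv:1310.6407.

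[5] I. Ben-Zvi and Y. Moses. Beyond Lamport's happened-before: On time bounds and the ordering of events in distributed systems. *Journal of the ACM*, 61(2), 2014.

[6] K. M. Chandy and J. Misra. How processes learn. *Distributed Computing*, 1(1):40–52, 1986.

[7] M. C. Cooper, A. Herzig, F. Maffre, F. Maris, and P. Régnier. Simple epistemic planning: generalised gossiping. arXiv:1606.03244, 2016.

[8] R. Fagin, J. Y. Halpern, Y. Moses, and M. Y. Vardi. *Reasoning about Knowledge*. MIT Press, 2003.

[9] Y. A. Gonczarowski. *Timely Coordination in a Multi-Agent System*. MSc thesis, Hebrew University of Jerusalem, 2012. arXiv:1206.2032.

[10] G. Goren and Y. Moses. Silence. *Journal of the ACM*, 67(1), 2020.

[11] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21(2):277–292, 1974.

[12] D. Kempe, J. Kleinberg, and A. Kumar. Connectivity and inference problems for temporal networks. *Journal of Computer and System Sciences*, 64(4):820–842, 2002.

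[13] L. Lamport. Using time instead of timeout for fault-tolerant distributed systems. *ACM Trans. Program. Lang. Syst.*, 6(2):254–280, 1984.

[14] J. W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3:23–28, 1965.

[15] R. Nataf, G. Goren, and Y. Moses. Null messages, information and coordination. arXiv:2208.10866, 2022.
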